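\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asmp}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lip}{Lip}

\title{Learning Transport Costs from Multiple Plans\\ with Unknown Label-Free Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse Optimal Transport (IOT) usually presumes that the regularizer behind the observed plans is known, and the recovered cost changes with that choice. We show that multiple observations can replace this knowledge when the sources lie in a convex body of dimension $d\ge2$. Each plan may have its own unknown regularizer, possibly nonconvex and nonseparable, provided that it is invariant under relabeling the sources. If the regularizers are nonnegative and uniformly flat at the independent coupling, a dense family of marginals determines every nondegenerate cost up to scale and additive terms. For $n>d$ targets, smooth nondegenerate plans and a smooth cost that embeds the sources, we also locate the number of plans needed for uniqueness among smooth costs. With $K_0=\lceil (n-1)/(d-1)\rceil$, fewer than $K_0$ plans never suffice, $K_0+1$ suffice for generic regularizers, and $K_0+2$ entropic plans suffice for generic costs and marginals. Moreover, for finitely many targets and under a rank condition on the plans, a convex program containing no regularizer recovers the cost with an error linear in the noise.
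\end{abstract}

\section{Introduction}

Optimal Transport (OT) explains a matching between two populations by the minimization of a cost. Inverse Optimal Transport (IOT) \cite{SW,DGS} starts from the matching and asks for the cost. Observed matchings are more diffuse than the solutions of a linear program, so the forward model normally includes a regularizer. Entropy is the usual choice, but other divergences, rank constraints and capacity constraints are also in use. In applications the regularizer stands for frictions and unobserved tastes \cite{GS}, which are rarely better known than the cost.

The theory of IOT has grown in several directions. For entropy, one positive plan determines the cost up to additive terms \cite{CWS}, and sparse recovery guarantees are available \cite{APP}. Well-posedness for a prescribed Bregman regularizer is studied in \cite{BLY}. Without regularization, \cite{GGM} identifies costs from marginals and optimal values, and \cite{PPT} identifies bilinear costs up to scale from a sufficiently curved optimal map. Bao, Li and Sun \cite{BLS} recently proposed to learn one universal cost from several plans with different marginals. They fix the entropic regularizer, so additional plans reduce noise but add nothing to identification.

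These results take the regularizer as given. This matters, since for one pair of marginals a change of divergence can be absorbed into the cost \cite{NBP}. Likewise, one matching market with finitely many types carries no information about the surplus when tastes are unrestricted \cite{GuS}. The closest positive results that we know come from econometrics. For unknown distributions of additive taste shocks, \cite{SSS} and \cite{Sinha} identify the coefficients of linear indices. Allen and Rehbeck \cite{AR} identify nonparametric utilities through a symmetry of derivatives, using regressors specific to each alternative. Fox \cite{Fox} identifies signs and ratios of complementarities under a rank-order hypothesis on assignment probabilities. We ask whether a nonparametric cost, with no exclusion restrictions, can be recovered when every observation has a different unknown regularizer, and how many observations this takes.

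To answer these questions, we separate the cost from the regularizer by a symmetry. The regularizer must be \emph{label-free}, that is, unchanged when the sources are permuted. Sources range over a convex body in $\R^d$, $d\ge2$, and identification is up to scale and additive terms. Firstly, we prove that a dense family of marginals determines every cost whose gradients in the source variable are not collinear. Here the true regularizers need only be label-free, nonnegative and uniformly flat at independence (Theorem~\ref{thm:general}). Secondly, we consider $n>d$ targets, smooth nondegenerate plans, and a smooth cost that embeds the sources. Put
\[
K_0:=\Big\lceil \frac{n-1}{d-1}\Big\rceil .
\]
Fewer than $K_0$ plans never determine the cost (Theorem~\ref{thm:lower}). Among smooth costs, $K_0+1$ plans determine it for generic regularizers (Theorem~\ref{thm:upper}), and $K_0+2$ entropic plans do so for generic costs and marginals (Theorem~\ref{thm:entropic}). Finally, for finitely many targets, we give a single-level convex program whose error is linear in the noise under a rank condition on the plans (Theorem~\ref{thm:stable}). For entropy and a class of other analytic regularizers, this condition holds for almost every choice of $2n+d-3$ target marginals (Proposition~\ref{prop:rank}).

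\section{Notations and Preliminaries}

This section fixes the setting and records the standard facts used later.

Let $\X\subset\R^d$, $d\ge2$, be compact and convex with nonempty interior $\Omega$, and let $\Y$ be a compact metric space. A cost is a continuous function on $\X\times\Y$, and $\V$ is the space of costs of the form $a(x)+b(y)$. A function on a compact set is \emph{smooth} if it is $C^\infty$ on a neighborhood of that set. We write $Ds$ for the Jacobian matrix of $s$. The $r$-jet of $s$ at a point is the list of its derivatives of order at most $r$ there. We put $\sk M:=M-M^\top$ and $a\wedge b:=\sk(ab^\top)$. We use repeatedly that a smooth image in $\R^k$ of a manifold of dimension less than $k$ is Lebesgue null.

Every source marginal $\mu$ in this paper is either atomless or uniform on a finite set. A \emph{relabeling} is a $\mu$-preserving Borel bijection of $\X$, modulo null sets. Finitely many disjoint Borel sets of equal mass can be permuted cyclically by a relabeling that fixes all other points. In the atomless case this follows from the isomorphism theorem for standard probability spaces \cite[Theorem 17.41]{Kechris}.

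Let $\mathcal U(\mu,\nu)$ be the set of couplings of probability measures $\mu$ and $\nu$. A regularizer is any function $R:\mathcal U(\mu,\nu)\to(-\infty,+\infty]$ that is not identically $+\infty$. The forward problem is
\begin{equation}\label{eq:forward}
\min_{\pi\in\mathcal U(\mu,\nu)}\ \int c\,d\pi+R(\pi).
\end{equation}
We call $R$ \emph{label-free} if $R((S\times\mathrm{id})_\#\pi)=R(\pi)$ for all $\pi$ and all relabelings $S$. With $\rho=d\pi/d(\mu\otimes\nu)$, examples are $R=0$, the divergences $\int\varphi(\rho)\,d\mu\,d\nu$, functions of the singular values of the kernel $\rho-1$, and constraints on the rank or the supremum of $\rho$. Some restriction on $R$ is unavoidable, since otherwise $R$ could absorb any change of cost.

Finally, let $H^{-k}$ be the dual of $H^k_0(\Omega)$, with $H^0=L^2(\Omega)$. By Bogovskii's theorem \cite[Section III.3]{Galdi}, every $f\in C_c^\infty(\Omega)$ of mean zero is the divergence of a field $F\in C_c^\infty(\Omega)^d$ with $\|F\|_{H^{k+1}}\le C\|f\|_{H^k}$. By duality,
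\begin{equation}\label{eq:necas}
\min_{t\in\R}\|h-t\|_{H^{-k}}\le C\|\nabla h\|_{H^{-k-1}},\qquad h\in L^2(\Omega),\quad k=0,1 .
\end{equation}

\section{Problem Formulation}

In this section, we eliminate the regularizers from the inverse problem. This leads to linear conditions on the cost, and then to a convex program.

\subsection{The Inverse Problem and Its Solution Set}

We observe plans $\pi^l\in\mathcal U(\mu^l,\nu^l)$. Each solves \eqref{eq:forward} with the same cost $c$ and its own label-free regularizer $R_l$. Let $\mathcal S(\pi)$ be the set of costs for which $\pi$ is optimal under \emph{some} label-free regularizer. The solution set of the inverse problem is $\mathcal S:=\bigcap_l\mathcal S(\pi^l)$.

\begin{proposition}\label{prop:cone}
A cost $\tilde c$ belongs to $\mathcal S(\pi)$ if and only if
\begin{equation}\label{eq:relabel}
\int\tilde c(Sx,y)\,d\pi\ \ge\ \int\tilde c(x,y)\,d\pi\qquad\text{for every relabeling }S.
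\end{equation}
In particular, $\mathcal S$ is a closed convex cone containing $\R_+c+\V$.
\end{proposition}

\begin{proof}
The plan $(S\times\mathrm{id})_\#\pi$ has the same marginals and the same regularizer value as $\pi$, and this value is finite if $\pi$ is optimal. Hence \eqref{eq:relabel} is necessary. For the converse, take $R=0$ on the orbit of $\pi$ under relabelings and $R=+\infty$ elsewhere.
\end{proof}

We say that the observations \emph{determine} $c$ in a class of costs if every member of $\mathcal S$ in that class lies in $\R_+c+\V$. By Proposition~\ref{prop:cone}, nothing more can be asked. Note that competing costs may use arbitrary label-free regularizers, whatever we assume about the true ones.

Except in Section~\ref{sec:general}, we now take $\Y=\{y_0,\dots,y_N\}$, with $n=N+1$ targets, and atomless source marginals with support $\X$. A plan is then described by the vector $p(x)$ of conditional probabilities of $y_1,\dots,y_N$ given $x$. It takes values in the simplex $\Sigma:=\{q\in\R^N_+:\sum_jq_j\le1\}$, and we identify $\nu$ with $\int p\,d\mu$. A cost is described by its \emph{surplus} $s:\X\to\R^N$, where
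\[
s_j(x):=c(x,y_0)-c(x,y_j),\qquad \int c\,d\pi=\int c(x,y_0)\,d\mu-\int s\cdot p\,d\mu .
\]
Thus $\tilde c-\lambda c\in\V$ if and only if $\tilde s-\lambda s$ is constant. Cyclic monotonicity and the symmetry \eqref{eq:sym} below are familiar in discrete choice \cite{SSS,AR}. Here they follow from invariance alone.

\begin{proposition}\label{prop:structure}
Let $p$ be continuous, and let $Z$ be a closed ball whose interior contains $s(\X)$. The following are equivalent:
\begin{enumerate}
\item[(1)] $c\in\mathcal S(\pi)$;
\item[(2)] there is a continuous convex $G:Z\to\R$ with $p(x)\in\partial G(s(x))$ for all $x$;
\item[(3)] $\pi$ solves \eqref{eq:forward} with $R_\phi:=\int\phi(p(x))\,d\mu$ for some finite convex $\phi$.
\end{enumerate}
If $G$ is differentiable on $s(\X)$, then $\phi$ can be chosen so that $\pi$ is the unique solution. If (2) holds and $s$ is Lipschitz, then $u:=G\circ s$ is Lipschitz and
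\begin{equation}\label{eq:envelope}
\nabla u=Ds^\top p
\end{equation}
wherever $s$ is differentiable. If in addition $p$ is $C^1$ and $s$ is $C^2$, then
\begin{equation}\label{eq:sym}
\sk(Dp^\top Ds)=0 .
\end{equation}
\end{proposition}

\begin{proof}
Assume (1), take distinct points $x_1,\dots,x_k$, and put $x_{k+1}=x_1$. Choose disjoint sets of equal positive mass near these points and apply \eqref{eq:relabel} to a relabeling that permutes them cyclically. Dividing by the mass and shrinking the sets gives
\[
\sum_{i=1}^kp(x_i)\cdot\big(s(x_{i+1})-s(x_i)\big)\le0 .
\]
So the pairs $(s(x),p(x))$ form a cyclically monotone set. Rockafellar's construction \cite[Theorem 24.8]{Rock} gives a convex $G$ whose subdifferential contains this set. It is a supremum of affine functions with slopes in $\Sigma$ and is finite at one point, hence finite everywhere. This proves (2).

Assume (2) and put $\phi(q):=\max_{z\in Z}\{q\cdot z-G(z)\}$. Then $\phi(q)-q\cdot s(x)\ge-G(s(x))$, with equality exactly when $q\in\partial G(s(x))$. Integration gives (3) and the uniqueness statement. Since $R_\phi$ is label-free, (3) implies (1).

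Finally, (2) gives
\begin{equation}\label{eq:sandwich}
p(x)\cdot(s(x')-s(x))\le u(x')-u(x)\le p(x')\cdot(s(x')-s(x)),
\end{equation}
which implies the Lipschitz property and \eqref{eq:envelope}. Symmetry of the Hessian of $u$ yields \eqref{eq:sym}.
\end{proof}

We call a regularizer \emph{analytic} if it equals $R_\phi$ with $\phi$ the convex conjugate of a function $G$ such that $G$ is real-analytic on $\R^N$, $D^2G\succ0$, and $G(z)-\max(0,z_1,\dots,z_N)$ is bounded. Entropy at temperature $\gamma$ corresponds to $G(z)=\gamma\log(1+\sum_je^{z_j/\gamma})$. The probit model is another example. The function $v\mapsto\int G(s+v)\,d\mu$ also has a positive definite Hessian and stays at bounded distance from the maximum, so its gradient is a diffeomorphism from $\R^N$ onto $\operatorname{int}\Sigma$. Hence the optimal plan for $\nu\in\operatorname{int}\Sigma$ is
\begin{equation}\label{eq:analytic}
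p(x)=\nabla G(s(x)+v),\qquad \nu=\int\nabla G(s+v)\,d\mu ,
\end{equation}
and null sets of potentials $v$ correspond to null sets of marginals $\nu$.

\subsection{A Convex Optimization Framework}

Suppose that we have estimates $\hat p^l\in L^2(\Omega)^N$ of $p^1,\dots,p^K$. Identity \eqref{eq:envelope} is linear in the surplus and the potential. It suggests the convex quadratic program
\begin{equation}\label{eq:program}
\min_{\tilde s\in\mathcal C,\ u^l\in H^1(\Omega)}\ J(\tilde s,u):=\sum_{l=1}^K\big\|D\tilde s^\top\hat p^l-\nabla u^l\big\|_{L^2}^2 ,
\end{equation}
where
\[
\mathcal C:=\Big\{\tilde s:\ \Lip(\tilde s)\le L,\ \int_\Omega\tilde s\,dx=0,\ \hat\ell(\tilde s)=1\Big\},
\qquad \hat\ell(\tilde s):=\sum_l\int_\Omega\tilde s\cdot\hat p^l\,dx .
\]
The two equality constraints fix the additive constant and the scale. The program involves no regularizer and no forward solve. We analyze it in Section~\ref{sec:stability}.

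\section{Characterization of the Solution Set}

In this section, we study when $\mathcal S$ reduces to $\R_+c+\V$. We begin with general target spaces and then count observations for finite ones.

\subsection{General Regularizers and Target Spaces}\label{sec:general}

Here $\Y$ is any compact metric space and the family of observations is infinite.

\begin{asmp}\label{as:general}
\leavevmode
\begin{enumerate}
\item[(1)] Each $c(\cdot,y)$ is $C^1$ on $\Omega$, and for every $x\in\Omega$ the set $\{\nabla_xc(x,y):y\in\Y\}$ is not contained in an affine line.
\item[(2)] Each $R_l$ is nonnegative. There is a function $\omega(t)=o(t)$ as $t\downarrow0$, independent of $l$, such that $R_l(\pi)\le\omega(t)$ whenever $\pi\in\mathcal U(\mu^l,\nu^l)$ has density $1+tf(x)g(y)$ with respect to $\mu^l\otimes\nu^l$ and $|f|,|g|\le1$.
\item[(3)] The weak closure of $\{(\mu^l,\nu^l)\}$ contains every pair $\big(\frac12(\delta_x+\delta_{x'}),\frac12(\delta_y+\delta_{y'})\big)$.
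\end{enumerate}
\end{asmp}

\begin{remark}
Condition (1) holds for $|x-y|^2$ whenever $\Y\subset\R^d$ is not collinear. Condition (2) holds for $R_l=0$, for bounded multiples of a divergence with $\varphi\ge0$ and $\varphi(1)=\varphi'(1)=0$, and for the nonconvex constraint $\rank\rho\le k$ with $k\ge2$. Condition (3) holds for any dense family of marginals. Such a family may consist of discrete measures, in which case every observation is a finite matrix.
\end{remark}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:general}, $\mathcal S=\R_+c+\V$.
\end{theorem}

\begin{proof}
Let $\tilde c\in\mathcal S$. Given $x,x',y,y'$, put $\Delta:=c(x,y)+c(x',y')-c(x,y')-c(x',y)$, and define $\tilde\Delta$ from $\tilde c$ in the same way.

\textbf{Step 1: $\Delta>0$ implies $\tilde\Delta\ge0$.}
Take a sequence of observations whose marginals converge to the pair in condition (3). Along a subsequence, the plans converge weakly to
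\[
\pi_\theta:=\tfrac{1+\theta}4\big(\delta_{(x,y)}+\delta_{(x',y')}\big)+\tfrac{1-\theta}4\big(\delta_{(x,y')}+\delta_{(x',y)}\big)
\]
for some $\theta\in[-1,1]$. Choose continuous $f,g$ bounded by $1$ with $f(x)=g(y)=1$ and $f(x')=g(y')=-1$. Put $f_l=(f-\int f\,d\mu^l)/2$ and $g_l=(g-\int g\,d\nu^l)/2$. Comparing $\pi^l$ with the plan of density $1-tf_lg_l$ gives
\[
\int c\,d\pi^l\le\int c\,(1-tf_lg_l)\,d\mu^ld\nu^l+\omega(t).
\]
In the limit, $\theta\Delta/4\le-t\Delta/16+\omega(t)$. Taking $t$ small shows that $\theta<0$.

Next, fix balls around $x$ and $x'$ with disjoint closures. Their $\mu^l$-masses tend to $1/2$. So there are relabelings $S_l$ that exchange subsets of the two balls whose common mass tends to $1/2$. The plans $(S_l\times\mathrm{id})_\#\pi^l$ converge to $\pi_{-\theta}$. Passing to the limit in \eqref{eq:relabel} gives $\theta\tilde\Delta\le0$, and hence $\tilde\Delta\ge0$.

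\textbf{Step 2: Three targets give a local scale.}
We pass from order to magnitude as in Debreu's theory of additive utility \cite{Debreu}; compare also \cite{Fox}. Write $c_y=c(\cdot,y)$. Fix $x_0\in\Omega$ and targets $y_1,y_2,y_3$ whose gradients $\nabla c_{y_i}(x_0)$ are not collinear. Put $f=c_{y_1}-c_{y_2}$ and $g=c_{y_2}-c_{y_3}$, and define $\tilde f,\tilde g$ from $\tilde c$.

By Step 1, $f(x)>f(x')$ implies $\tilde f(x)\ge\tilde f(x')$. Near $x_0$ we have $\nabla f\ne0$, so every point there is a limit of points at which $f$ is larger. By continuity, $f(x)=f(x')$ implies $\tilde f(x)=\tilde f(x')$ for $x,x'$ near $x_0$. The same applies to $g$ and $f+g$. Thus, locally,
\[
\tilde f=\alpha(f),\qquad\tilde g=\beta(g),\qquad\tilde f+\tilde g=\chi(f+g)
\]
with $\alpha,\beta,\chi$ continuous and nondecreasing. Since $(f,g)$ is a submersion at $x_0$, the identity $\alpha(a)+\beta(b)=\chi(a+b)$ holds on an open rectangle around $(f(x_0),g(x_0))$. It gives $\alpha(a+h)-\alpha(a)=\beta(b+h)-\beta(b)$, so these increments depend only on $h$. Hence $\alpha$ and $\beta$ are locally affine with a common slope $\lambda\ge0$. Consequently $\tilde c_{y_i}-\tilde c_{y_k}-\lambda(c_{y_i}-c_{y_k})$ is constant near $x_0$ for all $i,k$.

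\textbf{Step 3: The scale is global.}
For any $y\in\Y$, the point $\nabla c_y(x_0)$ lies off one of the three lines through pairs of the $\nabla c_{y_i}(x_0)$. Apply Step 2 to $y$ and that pair. The slope is again $\lambda$, because the two triples share the pair. Therefore, for all $y,y'$, the function $\tilde c_y-\tilde c_{y'}$ is differentiable at $x_0$ and
\[
\nabla(\tilde c_y-\tilde c_{y'})(x_0)=\lambda(x_0)\,\nabla(c_y-c_{y'})(x_0).
\]
This determines $\lambda(x_0)$ uniquely, and Step 2 shows that it is locally constant. As $\Omega$ is connected, $\lambda$ is constant. Then $\tilde c_y-\tilde c_{y'}-\lambda(c_y-c_{y'})$ does not depend on $x$, which means $\tilde c-\lambda c\in\V$.
\end{proof}

The restriction $d\ge2$ is needed. On $[0,1]\times[0,1]$ with $R_l=0$, the monotone plan is optimal for both $-xy$ and $-e^xy$, whatever the marginals.

\subsection{The Number of Observations}

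We return to $n=N+1$ targets and $K$ observations, so that $K_0=\lceil N/(d-1)\rceil$. By Proposition~\ref{prop:structure}, a continuous plan produced by any label-free regularizer has a convex potential $G$. We now ask that these potentials be smooth and nondegenerate.

\begin{asmp}\label{as:smooth}
\leavevmode
\begin{enumerate}
\item[(1)] The surplus $s$ is smooth and injective, and $\rank Ds=d$ on $\X$. In particular, $n>d$.
\item[(2)] We have $p^l=\nabla G_l\circ s$, where $G_l$ is smooth on a closed ball $Z$ containing $s(\X)$ in its interior, and $D^2G_l\succ0$ and $\nabla G_l\in\operatorname{int}\Sigma$ on $Z$.
\end{enumerate}
\end{asmp}

\begin{remark}
Condition (1) holds for $|x-y|^2$ when the targets affinely span $\R^d$. By \eqref{eq:analytic}, condition (2) holds for all analytic regularizers and positive target marginals.
\end{remark}

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{as:smooth} holds and $K<K_0$. Then there is a smooth cost $\tilde c\notin\R c+\V$ such that each $\pi^l$ is the unique optimal plan for $\tilde c$ and some convex label-free regularizer.
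\end{theorem}

\begin{proof}
\textbf{Step 1: A perturbation that preserves \eqref{eq:envelope}.}
For $b:\Omega\to\R^N$ and scalar functions $\beta^l$, put
\[
\mathcal L(b,\beta^1,\dots,\beta^K):=\big(\nabla\beta^l-Db^\top p^l\big)_{l=1}^K .
\]
This first-order operator has $N+K$ inputs and $Kd$ outputs, and $K<K_0$ means $Kd<N+K$. We find a compactly supported element of its kernel by Gromov's method for underdetermined systems \cite[Section 2.3.8]{Gromov}.

Let $\mathcal L^*$ be the formal adjoint. We seek $\mathcal M=\sum_{|\alpha|\le k}m_\alpha(x)^\top\partial^\alpha$, with $m_\alpha(x)\in\R^{N+K}$, such that $\mathcal M\mathcal L^*=0$. No derivative falls on $m_\alpha$ in this product. So at each $x$ we must solve $Kd\binom{k+1+d}{d}$ homogeneous linear equations in $(N+K)\binom{k+d}{d}$ unknowns, with coefficients smooth in $x$. For large $k$ there are more unknowns than equations. On a small ball in $\Omega$ where the rank of the system is maximal, and hence constant, there is a smooth nowhere vanishing solution.

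On this ball $\mathcal L\mathcal M^*=0$ and $\mathcal M^*\ne0$. Choose a test function $\chi$ supported in the ball with $(b,\beta):=\mathcal M^*\chi\not\equiv0$. Then $\nabla\beta^l=Db^\top p^l$ for all $l$. Moreover $b\not\equiv0$, since otherwise each $\beta^l$ would be constant and hence zero.

\textbf{Step 2: The plans remain optimal.}
Put $\tilde s=s+\varepsilon b$ and $\tilde u^l=G_l\circ s+\varepsilon\beta^l$. The function
\[
x'\mapsto\beta^l(x')-\beta^l(x)-p^l(x)\cdot(b(x')-b(x))
\]
vanishes at $x$ and has gradient $Db(x')^\top(p^l(x')-p^l(x))$. So its absolute value is at most $C|x'-x|^2$. The function $G_l$ is strongly convex on $Z$, and $s$ is bi-Lipschitz by condition (1) and compactness. Hence, for some $\kappa>0$,
\[
\tilde u^l(x')-\tilde u^l(x)-p^l(x)\cdot(\tilde s(x')-\tilde s(x))\ge(\kappa-C\varepsilon)|x'-x|^2 .
\]
Fix $0<\varepsilon<\kappa/C$ and define the convex function
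\[
\tilde G_l(z):=\max_{x\in\X}\big\{\tilde u^l(x)+p^l(x)\cdot(z-\tilde s(x))\big\}.
\]
At $z=\tilde s(x')$ the only maximizer is $x'$, so $\tilde G_l$ is differentiable there with gradient $p^l(x')$. Proposition~\ref{prop:structure} supplies the regularizers. Finally, $b$ is nonzero and vanishes on an open set, while $s$ is injective. So $\tilde s-\lambda s$ is not constant for any $\lambda$.
\end{proof}

The converse results use two elementary lemmas.

\begin{lemma}\label{lem:parallel}
Let $A,B$ be matrices of the same size with $\rank A\ge2$. If $A\xi\wedge B\xi=0$ for all $\xi$, or if $A^\top\zeta\wedge B^\top\zeta=0$ for all $\zeta$, then $B\in\R A$.
\end{lemma}

\begin{proof}
By transposition it suffices to treat the first case. Fix $\xi$ with $A\xi\ne0$ and write $B\xi=\lambda A\xi$. If $A\eta$ is independent of $A\xi$, the hypothesis at $\eta$ and at $\xi+\eta$ gives $B\eta=\lambda A\eta$. Such $\eta$ are dense.
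\end{proof}

\begin{lemma}\label{lem:scale}
Suppose Assumption~\ref{as:smooth} holds and $\tilde c\in\mathcal S$ is smooth. If $D\tilde s(x)\in\R\,Ds(x)$ on a dense subset of $\Omega$, then $\tilde c\in\R_+c+\V$.
\end{lemma}

\begin{proof}
By continuity, $D\tilde s=\lambda Ds$ on $\Omega$ with the smooth function $\lambda=\langle D\tilde s,Ds\rangle/|Ds|^2$. Symmetry of second derivatives gives $\nabla\lambda\wedge\nabla s_j=0$ for all $j$. Two of the $\nabla s_j$ are independent, so $\lambda$ is constant. For $x\ne x'$ we have $(p^1(x')-p^1(x))\cdot(s(x')-s(x))>0$. Thus \eqref{eq:sandwich}, applied to $\tilde s$, forces $\lambda\ge0$.
\end{proof}

Under Assumption~\ref{as:smooth}, equation \eqref{eq:sym} shows that every smooth $\tilde c\in\mathcal S$ satisfies
\begin{equation}\label{eq:system}
(H_l\,\partial_is)\cdot\partial_k\tilde s-(H_l\,\partial_i\tilde s)\cdot\partial_ks=0,\qquad H_l:=D^2G_l(s),
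\end{equation}
for all $l,i,k$. Near the threshold $K_0$ these equations need not determine $D\tilde s$ pointwise, so we also use their derivatives. Put
\[
r:=dN+1 .
\]
A \emph{formal solution at $x_0$} is a polynomial map $\tilde s$ of degree at most $r$ that satisfies \eqref{eq:system} up to $O(|x-x_0|^r)$. The Taylor polynomial of a smooth solution is a formal solution.

If $P_l$ is a small polynomial, then $G_l+P_l$ still satisfies Assumption~\ref{as:smooth}(2). By Proposition~\ref{prop:structure}, $\nabla(G_l+P_l)\circ s$ is then the unique optimal plan, for its own marginals, under the \emph{same} cost and a perturbed convex regularizer. This is the sense in which the next result concerns generic regularizers.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:smooth} holds and $K\ge K_0+1$. For Lebesgue almost all sufficiently small polynomials $P_1,\dots,P_K$ of degree at most $r+1$, the plans $\nabla(G_l+P_l)\circ s$ determine $c$ among smooth costs.
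\end{theorem}

\begin{proof}
We may take $K=K_0+1$, and we use \eqref{eq:system} with $G_l+P_l$ in place of $G_l$. Fix $x_0\in\Omega$ and put $A=Ds(x_0)$. Call $(P_1,\dots,P_K)$ \emph{bad} if some formal solution at $x_0$ has $B:=D\tilde s(x_0)\notin\R A$. The bad set is a projection of a $\sigma$-compact set, hence measurable. It suffices to show that it is null, since we can then let $x_0$ run over a countable dense set and apply Lemma~\ref{lem:scale}.

\textbf{Step 1: The first $K_0$ plans leave only Cauchy data.}
We claim that for almost all $P_1,\dots,P_{K_0}$ the vectors
\[
H_l(x_0)Ae_i,\qquad 1\le l\le K_0,\quad 2\le i\le d,
\]
span $\R^N$. This is the nonvanishing of some minor, a polynomial condition on the symmetric matrices $H_l(x_0)$. So one example suffices. Let $E$ be the span of $Ae_2,\dots,Ae_d$. Since $K_0(d-1)\ge N$, we can write $E^\perp$ as a sum of $K_0-1$ subspaces of dimension at most $d-1$. Take $H_1=I$. For $l\ge2$ take $H_l=T_l+T_l^\top$, where $T_l$ vanishes on $E^\perp$ and maps $E$ onto the $(l-1)$-th subspace. This proves the claim.

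Fix such $P_1,\dots,P_{K_0}$, and let $\mathcal J$ be the vector space of formal solutions of the equations with $l\le K_0$. The equations with $k=1$ can be solved for $\partial_1\tilde s$. Thus there are matrices $M_i(x)$, smooth near $x_0$, such that every $\tilde s\in\mathcal J$ satisfies
\[
\partial_1\tilde s=\sum_{i=2}^dM_i(x)\,\partial_i\tilde s+O(|x-x_0|^r).
\]
By induction on $\alpha_1$, each $\partial^\alpha\tilde s(x_0)$ with $|\alpha|\le r$ is a linear function of those with $\alpha_1=0$. Therefore
\begin{equation}\label{eq:dimJ}
\dim\mathcal J\le N\binom{r+d-1}{d-1}.
\end{equation}

\textbf{Step 2: The last plan imposes many independent conditions.}
Let $\tilde s\in\mathcal J$ with $B\notin\R A$. Consider the constant-coefficient operators
\[
\Lambda_{ik}:=\partial_{Ae_i}\partial_{Be_k}-\partial_{Be_i}\partial_{Ae_k}
\]
on $\R^N$. Their symbols are the entries of $A^\top\zeta\wedge B^\top\zeta$, so some $\Lambda_{ik}$ is nonzero by Lemma~\ref{lem:parallel}. Let $F$ be a homogeneous polynomial of degree $m+2$, with $0\le m\le r-1$. Adding $F(z-s(x_0))$ to $P_K$ changes the left side of equation $(K,i,k)$ in \eqref{eq:system} by
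\[
(\Lambda_{ik}F)\big(A(x-x_0)\big)+O(|x-x_0|^{m+1}).
\]
The operator $\Lambda_{ik}$ maps forms of degree $m+2$ onto forms of degree $m$. Indeed, its adjoint for the inner product $\langle F,F'\rangle=F(\partial)F'$ is multiplication by its symbol, which is injective. Since $A$ is injective, the leading term above can be any form of degree $m$ in $x-x_0$. Working upward in $m$, we see that the affine map from $P_K$ to the $(r-1)$-jet at $x_0$ of that left side is surjective. This jet has $\binom{r+d-1}{d}$ components.

\textbf{Step 3: Counting dimensions.}
By Step 2, the pairs $(\tilde s,P_K)$ with $\tilde s\in\mathcal J$ that witness badness lie in finitely many submanifolds, one for each $(i,k)$, of codimension
\[
\binom{r+d-1}{d}=\frac rd\binom{r+d-1}{d-1}>\dim\mathcal J .
\]
Here we used \eqref{eq:dimJ} and $r>dN$. These submanifolds have smaller dimension than the space of polynomials $P_K$, so their projections onto it are null. Fubini's theorem finishes the proof.
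\end{proof}

We next keep the entropic regularizer of \cite{BLS} unperturbed and take the cost generic instead. The observer does not need to know that the plans are entropic.

\begin{theorem}\label{thm:entropic}
Let $s_0$ satisfy Assumption~\ref{as:smooth}(1), and let $K\ge K_0+2$. Fix source marginals $\mu^l$ and temperatures $\gamma_l>0$. For almost every sufficiently small polynomial map $Q:\R^d\to\R^N$ of degree at most $r$, and almost all $\nu^1,\dots,\nu^K$, the entropic plans for the surplus $s=s_0+Q$ determine the cost among smooth costs.
\end{theorem}

\begin{proof}
Take $K=K_0+2$. For small $Q$, the surplus $s$ still satisfies Assumption~\ref{as:smooth}(1). By \eqref{eq:analytic} and Fubini's theorem, we may work with almost all $(Q,v)$, where $v=(v^1,\dots,v^K)$. Up to positive factors, which do not affect \eqref{eq:system},
\[
H_l=\diag(p^l)-p^l(p^l)^\top .
\]
Fix $x_0\in\Omega$ and a linear hyperplane in $\R^d$. Choose linear coordinates in which it is spanned by $e_2,\dots,e_d$. Let $V$ and $W$ consist of the last $d-1$ columns of $Ds(x_0)$ and $D\tilde s(x_0)$. Call $(Q,v)$ bad if some formal solution at $x_0$ has $W\notin\R V$. As before, the bad set is measurable. It suffices to show that it is null. Indeed, countable dense families of hyperplanes and points, followed by Lemmas~\ref{lem:parallel} and~\ref{lem:scale}, then give the theorem.

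\textbf{Step 1: An algebraic condition.}
We claim that the following hold at $x_0$ for almost all $(Q,v)$:
\begin{enumerate}
\item[(i)] the columns of $H_1V,\dots,H_KV$ span $\R^N$;
\item[(ii)] the only solutions $(W,M)$ of $H_lW=MH_lV$, $1\le l\le K$, are the multiples of $(V,I)$.
\end{enumerate}
Both are maximal rank conditions on matrices polynomial in $(V,p^1,\dots,p^K)$. The map $v^l\mapsto p^l(x_0)$ is a diffeomorphism onto $\operatorname{int}\Sigma$. So one example with arbitrary real vectors $p^l$ suffices. The conditions are open and unchanged by rescaling each $H_l$, and $p^l=\varepsilon q$ gives $H_l/\varepsilon\to\diag(q)$ as $\varepsilon\to0$. We may therefore test them on
\[
H_l=T^{l-1}\quad(1\le l\le K_0+1),\qquad H_K=I-\ones\ones^\top,\qquad T:=\diag(1,\dots,N).
\]
Partition $\{1,\dots,N\}$ into $d-1$ nonempty groups of size at most $K_0$, and take their indicator vectors as the columns of $V$. By Vandermonde's determinant, the columns of $V,TV,\dots,T^{K_0-1}V$ span $\R^N$. This gives (i).

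In (ii), the first $K_0+1$ equations give $W=MV$ and $(MT-TM)T^jV=0$ for $0\le j<K_0$. So $M$ commutes with $T$ and is diagonal. The last equation gives $\ones(\ones^\top MV)=(M\ones)(\ones^\top V)$. Hence $M\ones\in\R\ones$ and $M$ is scalar. This proves the claim.

\textbf{Step 2: A competitor constrains the true surplus.}
Fix $v$, and let $(Q,v)$ be bad and satisfy (i) and (ii). The equations \eqref{eq:system} with $k=1$ and $i\ge2$ are linear in $(\partial_1\tilde s,\partial_1s)\in\R^{2N}$. Their coefficient vectors at $x_0$ are the columns of the matrices $\binom{H_lV}{-H_lW}$. If these spanned a space of dimension at most $N$, then by (i) that space would be the graph of a linear map $-M$. Then (ii) would give $W\in\R V$. So the system has rank at least $N+1$.

Choose a nonzero minor of order $N+1$. It splits the components of $(\tilde s,s)$ into $\sigma\in\R^{N+1}$ and $\tau\in\R^{N-1}$ with
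\[
\partial_1\sigma=F(\sigma,\tau,\partial_2\sigma,\dots,\partial_d\sigma,D\tau)+O(|x-x_0|^r).
\]
The function $F$ depends only on $v$ and the chosen minor, and it is smooth where that minor is nonzero. By induction on the number of derivatives in the first variable, the $r$-jet of $s$ at $x_0$ is a smooth function of the $r$-jet of $\tau$ and of the $\partial^\alpha\sigma(x_0)$ with $\alpha_1=0$ and $|\alpha|\le r$. The number of these parameters is
\[
(N-1)\binom{r+d}{d}+(N+1)\binom{r+d-1}{d-1}<N\binom{r+d}{d},
\]
because $(r+d)/d>N+1$. The right side is the dimension of the space of $r$-jets of $s$. There are finitely many minors, so the jet of $s$ lies in a null set depending only on $v$. Since $Q$ determines this jet by an affine bijection, $Q$ lies in a null set as well. Step 1 and Fubini's theorem show that the bad set is null.
\end{proof}

\section{Stability Analysis of the Convex Program}\label{sec:stability}

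In this section, we bound the error of \eqref{eq:program} under noise. The true regularizers are again arbitrary and label-free, subject to the following assumption.

\begin{asmp}\label{as:rank}
\leavevmode
\begin{enumerate}
\item[(1)] The surplus $s$ is smooth and $\rank Ds\ge2$ on $\X$.
\item[(2)] Each $p^l$ is smooth, and for every $x\in\X$ the space
\[
\mathcal N(x):=\{B\in\R^{N\times d}:\ \sk(Dp^l(x)^\top B)=0\text{ for all }l\}
\]
is one-dimensional.
\end{enumerate}
\end{asmp}

Condition (2) involves only the plans. By \eqref{eq:sym}, it says that $\mathcal N(x)=\R\,Ds(x)$. We first verify it for analytic regularizers, by a dimension count of the kind used by Sontag \cite{Sontag}.

\begin{proposition}\label{prop:rank}
Suppose Assumption~\ref{as:rank}(1) holds, each $R_l$ is analytic, and $K\ge2n+d-3$. Then Assumption~\ref{as:rank}(2) holds for almost all $\nu^1,\dots,\nu^K$.
\end{proposition}

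\begin{proof}
\textbf{Step 1: The Hessians of each $G_l$ span the symmetric matrices.}
Suppose $\sum_{j,k}\Gamma_{jk}\partial_j\partial_kG_l\equiv0$ with $\Gamma$ symmetric. The functions $G_l(tz)/t$ solve the same equation and converge uniformly to $h(z)=\max(0,z_1,\dots,z_N)$ as $t\to\infty$. So $h$ solves it in the sense of distributions. Put $e_0=0$. For any $0\le j<k\le N$, there is a point of the hyperplane $(e_j-e_k)\cdot z=0$ near which $h(z)=e_k\cdot z+((e_j-e_k)\cdot z)_+$. Hence $(e_j-e_k)^\top\Gamma(e_j-e_k)=0$ for all such $j,k$, which gives $\Gamma=0$.

\textbf{Step 2: Excluding all points at once.}
Fix $\xi,\eta\in\mathbb Q^d$ and put $A'(x)=Ds(x)[\xi,\eta]\in\R^{N\times2}$. Let $\Theta$ be the set of pairs $\theta=(x,B')$ with $x$ in an open neighborhood of $\X$, $\rank A'(x)=2$, $|B'|=1$ and $B'\perp A'(x)$. It is a manifold of dimension $d+2N-2<K$. Let $F_l(\theta,v)$ be the $(1,2)$ entry of
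\[
\sk\big(A'(x)^\top D^2G_l(s(x)+v)\,B'\big).
\]
For fixed $\theta$ this is analytic in $v$. If it vanished identically, Step 1 would give $A'^\top\zeta\wedge B'^\top\zeta=0$ for all $\zeta$, contrary to Lemma~\ref{lem:parallel}. So at each zero of $F_l$ there is a multi-index $\alpha$ with $\partial_v^\alpha F_l=0$ and $\nabla_v\partial_v^\alpha F_l\ne0$. The set
\[
\{(\theta,v^1,\dots,v^K):F_l(\theta,v^l)=0\text{ for all }l\}
\]
therefore lies in countably many submanifolds of codimension $K>\dim\Theta$. Its projection onto the potentials is null.

Take potentials outside these null sets for all rational $\xi,\eta$. Let $x\in\X$, $A=Ds(x)$ and $B\in\mathcal N(x)$. If $A\xi$ and $A\eta$ are independent, the component of $B[\xi,\eta]$ orthogonal to $A[\xi,\eta]$ solves all the equations $F_l=0$, so it is zero. Thus $A\xi\wedge B\xi=0$ for a dense set of $\xi$, and Lemma~\ref{lem:parallel} gives $B\in\R A$.
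\end{proof}

In particular, the target marginals may be taken from an arbitrarily small open set. The next estimate is modeled on the proof of Korn's inequality by negative norms.

\begin{lemma}\label{lem:korn}
Under Assumption~\ref{as:rank}, there is a constant $C$ such that, for all Lipschitz $\tilde s$ and all $u^l\in H^1(\Omega)$,
\[
\min_{\lambda\in\R,\ b\in\R^N}\|\tilde s-\lambda s-b\|_{L^2}\le C\sum_{l=1}^K\|D\tilde s^\top p^l-\nabla u^l\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Put $w^l=D\tilde s^\top p^l-\nabla u^l$ and $\epsilon=\sum_l\|w^l\|_{L^2}$. In the sense of distributions, $\partial_iw^l_k-\partial_kw^l_i$ is the $(i,k)$ entry of $\sk((Dp^l)^\top D\tilde s)$. So these matrices have $H^{-1}$ norm at most $C\epsilon$.

Write $D\tilde s=\lambda(x)Ds+E(x)$ with $E(x)\perp Ds(x)$. By \eqref{eq:sym}, $\sk((Dp^l)^\top E)=\sk((Dp^l)^\top D\tilde s)$. The linear map
\[
B\mapsto\Big(\big(\sk(Dp^l(x)^\top B)\big)_l,\ \langle B,Ds(x)\rangle\Big)
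\]
is injective for every $x\in\X$, so it has a smooth left inverse. Multiplication by a smooth function is bounded on $H^{-k}$. Hence $\|E\|_{H^{-1}}\le C\epsilon$.

Each row of $D\tilde s$ is a gradient, so the entries of $\nabla\lambda\wedge\nabla s_j$ are differences of first derivatives of $E$. Since $\rank Ds\ge2$, the map $\zeta\mapsto(\zeta\wedge\nabla s_j)_j$ also has a smooth left inverse. Thus $\|\nabla\lambda\|_{H^{-2}}\le C\epsilon$. By \eqref{eq:necas} with $k=1$, there is a constant $\lambda_0$ with $\|\lambda-\lambda_0\|_{H^{-1}}\le C\epsilon$. It follows that $\|D(\tilde s-\lambda_0s)\|_{H^{-1}}\le C\epsilon$. Now apply \eqref{eq:necas} with $k=0$.
\end{proof}

We can now state the recovery guarantee. Let $\ell$ be defined as $\hat\ell$, with $p^l$ in place of $\hat p^l$, and let $\bar s$ be the mean of $s$ over $\Omega$.

\begin{theorem}\label{thm:stable}
Under Assumption~\ref{as:rank}, the plans determine $c$ among Lipschitz costs, and $\ell(s-\bar s)>0$. Put $s^*:=(s-\bar s)/\ell(s-\bar s)$ and let $L>\Lip(s^*)$. There are $\delta_0,C>0$, depending on $\Omega$, $s$, the $p^l$ and $L$, with the following property. If $\delta:=\sum_l\|\hat p^l-p^l\|_{L^2}\le\delta_0$, then \eqref{eq:program} has a solution, and every solution $(\hat s,\hat u)$ satisfies
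\[
\|\hat s-s^*\|_{L^2}\le C\delta .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Normalization and uniqueness.}
We have
\[
\ell(s-\bar s)=\frac1{2|\Omega|}\sum_l\iint(p^l(x')-p^l(x))\cdot(s(x')-s(x))\,dx\,dx',
\]
and the integrands are nonnegative by \eqref{eq:sandwich}. If they all vanished, letting $x'\to x$ would show that the symmetric matrices $(Dp^l)^\top Ds$ are zero. Then $Ds(x)M\in\mathcal N(x)$ for every $d\times d$ matrix $M$, contrary to Assumption~\ref{as:rank}. So $\ell(s-\bar s)>0$.

If $\tilde c\in\mathcal S$ is Lipschitz, then \eqref{eq:envelope} and Lemma~\ref{lem:korn} give $\tilde s=\lambda s+b$. The displayed expression is also nonnegative for $\tilde s$, so $\lambda\ge0$.

\textbf{Step 2: Existence.}
Since $\hat\ell(s^*)=1+O(\delta)$, the function $s^*/\hat\ell(s^*)$ lies in $\mathcal C$ for small $\delta$. Minimizing $J$ over $u$ amounts to projecting onto the closed subspace of gradients in $L^2$. This leaves a continuous convex function of $\tilde s\in H^1$. It attains its minimum on the bounded closed convex set $\mathcal C$.

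\textbf{Step 3: The error bound.}
Testing with $s^*/\hat\ell(s^*)$ and using \eqref{eq:envelope} gives $J(\hat s,\hat u)\le L^2\delta^2$. Hence
\[
\sum_l\|D\hat s^\top p^l-\nabla\hat u^l\|_{L^2}\le(\sqrt K+1)L\delta .
\]
Both $\hat s$ and $s^*$ have mean zero, so Lemma~\ref{lem:korn} gives $\|\hat s-\lambda s^*\|_{L^2}\le C\delta$ for some $\lambda$. The elements of $\mathcal C$ are uniformly bounded, and therefore
\[
1=\hat\ell(\hat s)=\ell(\hat s)+O(\delta)=\lambda+O(\delta).
\]
This proves the estimate.
\end{proof}

\begin{remark}
Any $L^2$ rate for estimating the conditional probabilities from samples thus carries over to the normalized surplus. The order $\delta$ cannot be improved even for a known entropic regularizer, because in \eqref{eq:analytic} a change of size $\delta$ in $s$ changes $p$ by $O(\delta)$.
\end{remark}

\section{Conclusion and Future Work}

We have shown that, for sources of dimension at least two, several transport plans can identify a shared nondegenerate cost when their regularizers are known only to be label-free. In the smooth setting with $n$ targets, the number of plans required is $\lceil(n-1)/(d-1)\rceil$, up to one plan for generic regularizers and up to two for entropic plans with generic costs and marginals. Under a rank condition on the plans, a convex program recovers the cost with the same order of error as when the regularizer is known.

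Several questions remain. We do not settle the case $K=K_0$, nor the case $K=K_0+1$ for entropic plans. For continuous target spaces our result needs marginals that approach two-point measures, and it gives no rate. It would also be useful to make the stability constant explicit and to test the convex program numerically.

\begin{thebibliography}{99}\small
\bibitem{AR} R.~Allen and J.~Rehbeck, \emph{Identification with additively separable heterogeneity}, Econometrica, 87 (2019), pp.~1021--1054.
\bibitem{APP} F.~Andrade, G.~Peyr\'e, and C.~Poon, \emph{Sparsistency for inverse optimal transport}, arXiv:2310.05461, 2023.
\bibitem{BLS} C.~Bao, Z.~Li, and D.~Sun, \emph{Learning universal costs via multi-observation inverse optimal transport}, arXiv:2609.37291, 2026.
\bibitem{BLY} C.~Bao, Z.~Li, and Y.~Yang, \emph{Well-posedness and efficient algorithms for inverse optimal transport with Bregman regularization}, Inverse Problems, 2026; arXiv:2510.03803.
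\bibitem{CWS} W.-T.~Chiu, P.~Wang, and P.~Shafto, \emph{Discrete probabilistic inverse optimal transport}, in Proc. ICML, 2022, pp.~3925--3946.
\bibitem{Debreu} G.~Debreu, \emph{Topological methods in cardinal utility theory}, in Mathematical Methods in the Social Sciences, Stanford University Press, 1960, pp.~16--26.
\bibitem{DGS} A.~Dupuy, A.~Galichon, and Y.~Sun, \emph{Estimating matching affinity matrices under low-rank constraints}, Inf. Inference, 8 (2019), pp.~677--689.
\bibitem{Fox} J.~T.~Fox, \emph{Identification in matching games}, Quant. Econ., 1 (2010), pp.~203--254.
\bibitem{Galdi} G.~P.~Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.
\bibitem{GS} A.~Galichon and B.~Salani\'e, \emph{Cupid's invisible hand: Social surplus and identification in matching models}, Rev. Econ. Stud., 89 (2022), pp.~2600--2629.
\bibitem{GGM} A.~Gonz\'alez-Sanz, M.~Groppe, and A.~Munk, \emph{Nonlinear inverse optimal transport: Identifiability of the transport cost from its marginals and optimal values}, SIAM J. Math. Anal., 56 (2024), pp.~7808--7829.
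\bibitem{Gromov} M.~Gromov, \emph{Partial Differential Relations}, Springer, 1986.
\bibitem{GuS} C.~Gualdani and S.~Sinha, \emph{Partial identification in matching models for the marriage market}, J. Polit. Econ., 131 (2023); arXiv:1902.05610.
\bibitem{Kechris} A.~S.~Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{NBP} M.~Nicaise, Y.~Bermudez, and S.~M.~Perlaza, \emph{Equivalence of optimal transport problems to regularization on the family of $f$-divergences}, arXiv:2604.12996, 2026.
\bibitem{PPT} G.~Peyr\'e, C.~Poon, and O.~Tron, \emph{Second-order geometry of optimal transport: Cost identifiability and stability}, arXiv:2604.22670, 2026.
\bibitem{Rock} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{SSS} X.~Shi, M.~Shum, and W.~Song, \emph{Estimating semi-parametric panel multinomial choice models using cyclic monotonicity}, Econometrica, 86 (2018), pp.~737--761.
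\bibitem{Sinha} S.~Sinha, \emph{Identification in one-to-one matching models with nonparametric unobservables}, TSE Working Paper 18-897, 2018.
\bibitem{Sontag} E.~D.~Sontag, \emph{For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification}, J. Nonlinear Sci., 12 (2002), pp.~553--583.
\bibitem{SW} A.~M.~Stuart and M.-T.~Wolfram, \emph{Inverse optimal transport}, SIAM J. Appl. Math., 80 (2020), pp.~599--619.
\end{thebibliography}

\end{document}
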